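# Competing with the Best Pricing Algorithm against Strategic Buyers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study repeated posted-price auctions with a buyer who has i.i.d. valuations and maximizes his γ-discounted surplus. Existing algorithms for this problem compete with the best fixed price, which may earn an arbitrarily small fraction of the revenue available to an informed seller. We give an algorithm that competes with the best of *all* pricing algorithms, chosen with knowledge of the value distribution and of γ. Our algorithm knows neither, needs no regularity assumption, and has regret in $\widetilde O(T^{2/3}+1/(1-\gamma))$. Both terms are necessary, and the exponent $2/3$ cannot be improved for any fixed γ, even if γ is known to the seller.

## 1 Introduction

An ad exchange sells impressions to the same advertisers millions of times. Many of its auctions have only one serious bidder, so the reserve price acts as a posted price. The seller would like to learn from past sales, and the buyer, knowing this, takes future prices into account when deciding whether to buy. Amin et al. (2013) modeled this interaction as a game between a committed seller and a buyer who discounts his surplus by a factor γ. Mohri and Muñoz Medina (2015) showed that, against a restricted kind of strategic buyer with random valuations, the best fixed price can be learned about as fast as against a truthful one.

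A fixed price is the best that a seller can do against a truthful buyer, but it can be far from optimal against a strategic one. Let $m$ be the mean valuation. Suppose the seller charges $\gamma m$ as long as the buyer keeps buying, gives the last item away, and charges $1$ forever after a refusal. The buyer is then willing to accept every offer, and the revenue is $\gamma m(T-1)$. If $\Pr(v\ge p)=\min(1,a/p)$ on $[0,1]$, this is about $\gamma(1+\ln(1/a))$ times the revenue of the best fixed price. That ratio is unbounded for every $\gamma>0$.

We therefore ask whether a seller can learn to earn as much as the best pricing algorithm designed for the buyer she faces. Our main result is that she can, with regret in

$$O\Big(T^{2/3}\log^4T+\frac{\log^2T}{1-\gamma}\Big),$$

for every distribution and every $\gamma\in[0,1)$, without knowing either. Up to logarithms, the first term is the cost of learning a single price from a truthful buyer, and the second is the known cost of strategic behavior.

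The analysis has three steps. We first bound the revenue of every algorithm by a small linear program, whose solution is a schedule of prices depending only on the time since the last sale. We then show that an estimation error η costs only $\widetilde O(\eta)$ per round, although it can move the buyer's acceptance thresholds by $\eta/(1-\gamma)$. Finally, we learn the acceptance probabilities optimistically. Here a variance bound prevents the seller's long punishments from multiplying the regret by a power of $1/(1-\gamma)$.

Section 2 reviews related work and Section 3 describes the model. Section 4 presents the algorithm and its analysis. Section 5 gives the lower bounds.

## 2 Previous work

For a truthful buyer, Kleinberg and Leighton (2003) showed that the regret is of order $T^{2/3}$ in general and $\sqrt T$ under a curvature condition, up to logarithms. For a strategic buyer, Amin et al. (2013) proved a lower bound of order $1/(1-\gamma)$. Their upper bound for a fixed valuation was improved by Mohri and Muñoz Medina (2014), by Drutsa (2017) and, with menus, by Zuo (2026). For random valuations, Mohri and Muñoz Medina (2015) obtained $\widetilde O(\sqrt T+T^{1/4}/(1-\gamma))$ under the curvature condition. Haghtalab et al. (2022) obtained $\widetilde O(\sqrt T+1/(1-\gamma))$ against fully strategic buyers under regularity assumptions. Their dependence on γ becomes multiplicative when γ is unknown. All these results use a fixed price as the benchmark.

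When the distribution is known, dynamic mechanisms are known to outperform static ones (Ashlagi et al., 2016; Agrawal et al., 2018; Mirrokni et al., 2020). Vanunts and Drutsa (2018) showed this for posted prices and an impatient buyer with a fixed valuation. Krasikov et al. (2023) found that, under unequal discounting, contracts that restart after a high report play a central role. Our schedules have a similar form. The closest learning result is that of Deng et al. (2020), who obtain sublinear regret against an optimal dynamic mechanism in contextual auctions. Their seller receives bids, whereas ours posts prices and sees only whether they are accepted.

We borrow several techniques: promised utility as a state variable (Spear and Srivastava, 1987), delays to limit manipulation (Haghtalab et al., 2022), and optimism combined with a total-variance bound (Jaksch et al., 2010; Azar et al., 2017). Our $T^{2/3}$ lower bound adapts the perturbation method of Kleinberg and Leighton (2003).

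## 3 Setup

### 3.1 Scenario

The game lasts $T$ rounds. The seller first commits to an algorithm, which maps each public history $h=(p_{1:t-1},a_{1:t-1})$ to a distribution over prices $p_t\ge0$. In round $t$ the buyer privately draws $v_t$ from a distribution $\mathcal D$ on $[0,1]$, independently of the past and of $p_t$. He then accepts ($a_t=1$) or rejects ($a_t=0$). The seller's revenue is $\mathrm{Rev}=\mathbb E[\sum_t a_tp_t]$.

Unlike Mohri and Muñoz Medina (2015), we do not cap prices at $1$, since a forward-looking buyer may pay more than the current item is worth. The benchmark may use any nonnegative price. Our algorithm uses prices in $[0,3]$.

For $\theta\in\mathbb R$ and $\gamma\in[0,1)$ we write

$$d(\theta)=\Pr(v\ge\theta),\qquad U(\theta)=\mathbb E(v-\theta)_+,\qquad m=U(0),\qquad H=\frac1{1-\gamma}.$$

### 3.2 ϵ-strategic buyers

The buyer knows $\mathcal D$ and the algorithm. Let $V(h)\in[0,H]$ be his optimal expected surplus after history $h$, discounted to the current round. It vanishes after round $T$ and satisfies

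$$V(h)=\mathbb E_{p,v}\max\{v-p+\gamma V(h,p,1),\ \gamma V(h,p,0)\}=\mathbb E_p\big[U(\tau)+\gamma V(h,p,0)\big],\tag{1}$$

where $\tau=p-\gamma V(h,p,1)+\gamma V(h,p,0)$ is his *threshold*.

**Definition 1.** *A buyer is ϵ-strategic if, in every round, he accepts when $v_t>\tau_t+\epsilon$ and rejects when $v_t<\tau_t-\epsilon$. He is strategic if this holds with $\epsilon=0$.*

Approximate optimization was introduced in this problem by Mohri and Muñoz Medina (2015). Their tolerance is measured at a fixed initial date, so their buyer eventually becomes truthful. Ours is measured at the current round and includes exact maximizers.

Let $\mathrm{OPT}=\mathrm{OPT}(\mathcal D,\gamma,T)$ be the supremum of $\mathrm{Rev}$ over all algorithms and all strategic buyers, so that ties favor the benchmark. We define

$$\mathrm{Reg}_T=\mathrm{OPT}-\mathrm{Rev}.$$

This is at least the usual strategic regret. We will often use the fact that distant prices hardly matter to the buyer.

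**Lemma 1.** *Let $T\ge\max(2,H)$ and $L\ge3H\ln T$. If two algorithms, with finite or infinite horizon, act identically in their first $L$ rounds, their values to the buyer differ by at most $1/(2T)$. Hence changing an algorithm after round $t+L$ moves $\tau_t$ by at most $1/T$.*

*Proof.* Both values exceed the optimal surplus of the first $L$ rounds by an amount in $[0,\gamma^LH]$, and $\gamma^LH\le T^{-2}$. □

## 4 Regret Analysis

Let $\eta=T^{-1/3}$. Our algorithm faces an ϵ-strategic buyer with $\epsilon\le\eta/100$. We assume that $T$ exceeds an absolute constant and that $H\le T$, since the final bound is otherwise trivial. All implicit constants in this section are absolute.

### 4.1 Bounding the benchmark

**Lemma 2.** *Fix any algorithm and a strategic buyer. Let $V_t$ be his value at the start of round $t$, and let $\alpha_t$ be the probability that he accepts, given the public history and $p_t$. Then*

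$$\mathrm{Rev}=\sum_{t=1}^T\mathbb E\Big[\tau_t\alpha_t+U(\tau_t)-\frac{V_t}H\Big]-\gamma V_1.\tag{2}$$

*In particular,*

$$\mathrm{Rev}\le\mathbb E\sum_ta_tv_t-V_1\le mT\qquad\text{and}\qquad \mathrm{Rev}\le\sum_t\mathbb E[\tau_t\alpha_t+\gamma U(\tau_t)].\tag{3}$$

*Proof.* Since $a_t(v_t-\tau_t)=(v_t-\tau_t)_+$, we have $\mathbb E[a_tv_t]=\mathbb E[\tau_t\alpha_t+U(\tau_t)]$. By (1), $\mathbb E[a_t(v_t-p_t)]=\mathbb E[V_t-\gamma V_{t+1}]$. Subtracting and summing over $t$ gives (2). The bounds in (3) follow from $V_t\ge0$ and $\mathbb EV_t\ge\mathbb EU(\tau_t)$. □

Call a sequence $(\tau_k,\alpha_k)_{k\le n}$ with $n\le T$ *admissible* if $\Pr(v>\tau_k)\le\alpha_k\le d(\tau_k)$ for all $k$. Put $G_k=\tau_k\alpha_k+U(\tau_k)$, and note that $G_k\le m$. Given $\lambda\in\mathbb R$ and $B\ge0$, define $W_{n+1}=0$, $\Phi_{n+1}=B$ and

$$W_k=U(\tau_k)+\gamma W_{k+1},\qquad \Phi_k=\lambda-G_k+\frac{W_k}H+(1-\alpha_k)\Phi_{k+1}.\tag{4}$$

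**Lemma 3.** *If $\Phi_1\ge0$ for every admissible sequence, then $\mathrm{OPT}\le\lambda T+B$.*

*Proof.* Fix an algorithm and a strategic buyer, and cut the game into cycles after each sale. Condition on the public history at the start of a cycle, with $n$ rounds left.

Draw in advance the $n$ prices that the algorithm would post if all were rejected. They determine an admissible sequence, where at unreachable histories we take any admissible $\alpha_k$. Given these prices, step $k$ is reached with probability $\prod_{j<k}(1-\alpha_j)$, which depends only on the first $k-1$ prices. By iterating (1), the buyer's value at step $k$ is the conditional expectation of $W_k$ given those same prices. Therefore

$$\mathbb E\Big[\sum_{t\in\text{cycle}}\Big(\lambda-\tau_t\alpha_t-U(\tau_t)+\frac{V_t}H\Big)+B\,\mathbb 1_{\text{no sale in the cycle}}\Big]=\mathbb E[\Phi_1]\ge0.$$

At most one cycle has no sale. Summing over cycles and applying (2) proves the claim. □

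### 4.2 Estimating the buyer's incentives

Let $N=\lceil400\eta^{-2}\ln T\rceil$. Our algorithm works in epochs of lengths $4N,8N,16N,\dots$, the last one being truncated. Every epoch starts with $N$ *probes* of three rounds each. The $k$-th probe is as follows.

1. Post a uniform price $x_k\in[0,1]$ and observe the response $b_k$.
2. Post a uniform price $y_k\in[0,2]$ and observe the response $b'_k$.
3. Post $0$ if $b'_k=1$ and $1$ otherwise. Ignore the response.

With $\widetilde U(\theta)=\frac1N\sum_kb_k\mathbb 1_{x_k\ge\theta}$, the probes yield the estimates

$$\widehat U(\theta)=\Big(\widetilde U(\theta)-\frac\eta2\Big)_+,\qquad\widehat m=\widehat U(0),\qquad\widehat\kappa=2\widetilde U(0)-\frac2N\sum_kb'_k+\frac\eta2.$$

The remaining rounds of epoch $j$ form its *selling phase*. This phase uses only its own observations and the estimates from epoch $j-2$. In the first two epochs it simply posts $1$.

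Call the estimates *accurate* if $0\le U-\widehat U\le\eta$ at all multiples of η in $[0,1]$, and $0\le\widehat\kappa-m/H\le\eta$. Call epoch $j\ge3$ *late* if epoch $j-1$ has at least $3H\ln T$ rounds.

**Lemma 4.** *The estimates used in a late epoch are accurate with probability at least $1-1/T$.*

*Proof.* Apart from step 3, responses to the probes of epoch $j-2$ affect no price before epoch $j$. By Lemma 1, the thresholds in steps 1 and 2 are thus within $1/T$ of $x_k$ and $y_k-\gamma m$.

Given the past, the means of $b_k\mathbb 1_{x_k\ge\theta}$ and $2b'_k$ are then within $\epsilon+1/T\le\eta/50$ of $U(\theta)$ and $(1+\gamma)m$. By the Azuma–Hoeffding inequality, each empirical average is within $\eta/8$ of its target, except with probability $2T^{-2}$. A union bound and the identity $2m-(1+\gamma)m=m/H$ complete the proof. □

If $\min(\widehat m,\widehat\kappa)<32\eta$, the selling phase is a *subscription*: it posts $p=(\widehat m-34\eta)_+$ until the first rejection, and $1$ afterwards. We define the regret of a set of rounds as the sum of $\mathrm{OPT}/T-a_tp_t$ over the set. By (3), each term is at most $m$.

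**Lemma 5.** *With accurate estimates, a subscription has regret in $O(\eta T+H\log T)$.*

*Proof.* We have $p\ge m-35\eta$, which settles the case $p=0$. Otherwise $m/H\le33\eta$ gives $p\le\gamma m-\eta$. If the subscription lasted forever, its value to the buyer would be at least $H(m-p)$. His threshold would then be at most

$$p-\gamma H(m-p)=H(p-\gamma m)\le-\eta.$$

By Lemma 1, he accepts in all but the last $\lceil3H\ln T\rceil$ rounds of the epoch. □

### 4.3 Price schedules

From now on, suppose that $\min(\widehat m,\widehat\kappa)\ge32\eta$. Define

$$\widehat H=\max\Big(1,\frac{\widehat m}{\widehat\kappa}\Big),\quad\widehat\gamma=1-\frac1{\widehat H},\quad s=15\lceil\widehat H\rceil\eta,\quad L=\lceil6\widehat H\ln T\rceil,\quad B=4L.$$

Then $\widehat H\eta\le\widehat m/32$. Hence $s+\widehat H\eta\le\widehat m\le1$ and $B=O(\eta^{-1}\log T)$. If the estimates are accurate, we also have

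$$0\le(\gamma-\widehat\gamma)\widehat m\le2\eta,\qquad\widehat H\le H\le2\widehat H.\tag{5}$$

Indeed, $\widehat m/\widehat\kappa\le H$, and $(\gamma-\widehat\gamma)\widehat m=\widehat m/\widehat H-\widehat m/H\le\widehat\kappa-(m-\eta)/H\le2\eta$. Since $2\eta\le\widehat m/(16\widehat H)$, the last bound in (5) follows.

The seller aims at thresholds in the grid $\Theta=\{-s,0,s,2s,\dots\}\cap[-s,1]$, with the convention $\widehat U(-s)=\widehat m+s$. She maintains a demand estimate $q\colon\Theta\to(0,1]$ such that

$$q(-s)=1,\qquad\theta q(\theta)+\widehat U(\theta)\le\widehat m+\eta\quad\text{for all }\theta\in\Theta.\tag{6}$$

A *state* is a multiple of η in $[0,2\widehat H]$ and represents the surplus promised to the buyer. A *move* is a triple $(w,\theta,w')$, where $\theta\in\Theta$, $w'$ is a state, and $w$ is $\widehat U(\theta)+\widehat\gamma w'$ rounded down to a multiple of η. Then $w$ is also a state. In analogy with (2), let

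$$g(w,\theta)=\theta q(\theta)+\widehat U(\theta)-w/\widehat H.$$

Consider the linear program that minimizes ρ over $\rho\in\mathbb R$ and nonincreasing functions $F$ from the states to $[0,B]$, subject to

$$F(w)\le\rho-g(w,\theta)+(1-q(\theta))F(w')\quad\text{for every move }(w,\theta,w').\tag{7}$$

Among its optimal solutions, take one that maximizes $\sum_wF(w)$. A move is *tight* if (7) holds with equality. A state is a *corner* if no smaller state has the same value of $F$.

**Lemma 6.** *The function $F$ has a zero. Its smallest zero $w^*$ and the optimal value ρ satisfy*

$$w^*\le2\widehat m,\qquad0\le\widehat m+\eta-\rho\le2\widehat m/\widehat H.\tag{8}$$

*Every corner $w$ with $F(w)<B$ has a tight move $(w,\theta,w')$ such that $w'$ is a corner and $p(w):=\theta+\widehat\gamma(w^*-w')$ lies in $[0,3]$.*

*Proof.* If $\min F>0$, subtracting $\min F$ from $F$ makes every constraint (7) strict, because $q>0$. We could then lower ρ, a contradiction.

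By (6), the pair $\rho=\widehat m+\eta$, $F\equiv0$ is feasible. The move with $\theta=-s$ and $w'=0$ gives $\rho\ge\widehat m-(\widehat m+s)/\widehat H$. These two facts prove the bounds on ρ.

A corner $w$ with $F(w)<B$ has a tight move, since otherwise $F(w)$ could be increased. At $w^*$, tightness gives $0\ge\rho-\widehat m-\eta+w^*/\widehat H$, which completes (8).

Now let $(w,\theta,w')$ be tight. Suppose another move starts at some $\widetilde w\le w$, and its right-hand side in (7) is smaller by $(w-\widetilde w)/\widehat H$. Then

$$F(w)\le F(\widetilde w)\le F(w)-(w-\widetilde w)/\widehat H,$$

so $\widetilde w=w$ and the other move is also tight. We apply this observation twice.

First, replace $w'$ by the corner with the same value of $F$. Then $w'\le w^*$, so $\theta\le p(w)\le3$. Second, if $p(w)<0$, then $\theta=-s$ and $\widehat m+\widehat\gamma w^*<\widehat m+s+\widehat\gamma w'$. In that case, switch to the move with threshold $0$ and continuation $w^*$, whose price is $0$. □

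The *schedule* of $q$ starts in state $w^*$. In state $w$ it posts $p(w)$, then goes to $w^*$ after a sale and to $w'$ after a rejection. The one exception is a rejection when $F(w')=B$, which forces $w'=0$. In that case the schedule *pauses*: it posts $1$ for $L$ rounds, ignores the responses, and returns to $w^*$. Lemma 6 does not use accuracy, so the schedule is well defined on every history.

**Lemma 7.** *Suppose the estimates are accurate and the schedule is run forever. In a state with move $(w,\theta,w')$, the buyer's threshold is within $12\widehat H\eta$ of θ.*

*Proof.* Let $\widehat V$ assign the value $w$ to state $w$, and $\gamma^jw^*$ to a pause with $j$ rounds left. The Bellman equation (1) holds exactly for $\widehat V$ during pauses.

In state $w$, the discounted continuation values under $\widehat V$ exceed $\widehat\gamma w^*$ and $\widehat\gamma w'$ by amounts in $[0,4\eta]$. This follows from (5), (8) and $\gamma^Lw^*\le\eta$. Moreover,

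$$\mathbb E\max\{v-p(w)+\widehat\gamma w^*,\ \widehat\gamma w'\}=U(\theta)+\widehat\gamma w'\in[w,w+2\eta].$$

Thus the Bellman operator increases $\widehat V$ by an amount in $[0,6\eta]$. Since it is a monotone γ-contraction, $0\le V-\widehat V\le6H\eta$.

The true discounted continuation values therefore exceed $\widehat\gamma w^*$ and $\widehat\gamma w'$ by amounts in $[0,4\eta+6\gamma H\eta]\subseteq[0,6H\eta]$. The threshold differs from θ by the difference of these two amounts, and $H\le2\widehat H$. □

The grid has spacing of order $H\eta$. Nevertheless, the linear program loses only $\widetilde O(\eta)$ per round relative to the benchmark.

**Proposition 1.** *If the estimates are accurate and $q(\theta)\ge d(\theta+s)$ for all $\theta\in\Theta$, then $\mathrm{OPT}\le\rho T+O(\eta T\log^2T)$.*

*Proof.* Let $\ell=\log_2T+3$, $\Delta=\ell s(4\ln T+3)$ and $\lambda=\rho+10\eta+\Delta/H$. Since $s/H\le30\eta$ and $B=O(\eta T)$, it suffices to verify the hypothesis of Lemma 3. Fix an admissible sequence.

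*Rounding.* For each $k$ we find $\theta_k\in\Theta$ such that, with $q_k=q(\theta_k)$,

$$q_k\ge\alpha_k,\qquad\theta_kq_k+U(\theta_k)\ge G_k,\qquad U(\theta_k)\le U(\tau_k)+\ell s(2q_k+1/T).\tag{9}$$

Projecting $\tau_k$ onto $[0,1]$ preserves admissibility and $G_k$, and does not increase $U(\tau_k)$. So in proving (9) we may assume $\tau_k\in[0,1]$.

Let $\theta_k$ be the largest $\theta\in\Theta$ with $\theta\le\tau_k-s$ and $d(\theta)\le2d(\theta+s)+1/T$. The point $-s$ satisfies both conditions. If the second condition fails at $j$ consecutive grid points, then $d>(2^j-1)/T$ at the lowest of them. Hence $\tau_k-\theta_k\le\ell s$.

We have $q_k\ge d(\theta_k+s)\ge\alpha_k$ and

$$(\tau_k-\theta_k)\alpha_k\le U(\theta_k)-U(\tau_k)\le(\tau_k-\theta_k)d(\theta_k).$$

This gives the third inequality of (9), and also the second when $\theta_k\ge0$. When $\theta_k=-s$, the second reads $m\ge G_k$.

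*Induction.* We prove $\Phi_k\ge0$ by backward induction on $k$. Assume $\Phi_j\ge0$ for all $j>k$. Let $n'$ be the first index with $\sum_{j=k}^{n'}q_j\ge2\ln T$, or $n$ if there is none. Set $w_{n'+1}=0$ and define $w_j$ backwards so that $(w_j,\theta_j,w_{j+1})$ is a move. Since $w_j\le U(\theta_j)+\gamma w_{j+1}$, summing the errors in (9) gives $w_j\le W_j+\Delta$ for $k\le j\le n'$.

We claim that

$$F(w_j)\le\rho+9\eta-G_j+w_j/H+(1-q_j)F(w_{j+1}).\tag{10}$$

If $w_j\le4\widehat m$, then $w_j/\widehat H\le w_j/H+8\eta$ by (5), and (10) follows from (7), (9) and accuracy. If $w_j>4\widehat m$, then (5) and (8) give $F(w_j)=0$ and $w_j/H\ge2\widehat m/\widehat H\ge m-\rho\ge G_j-\rho$, so (10) holds again.

Subtracting (10) from (4), and using $q_j\ge\alpha_j$ and $\Phi_{j+1}\ge0$, we obtain

$$\Phi_j-F(w_j)\ge\eta+(1-q_j)\big(\Phi_{j+1}-F(w_{j+1})\big).$$

Consequently,

$$\Phi_k\ge\eta+\big(\Phi_{n'+1}-F(0)\big)\prod_{j=k}^{n'}(1-q_j).$$

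If $n'=n$, the last term is nonnegative. Otherwise it is at least $-B/T^2\ge-\eta$. □

### 4.4 Learning the demand

The selling phase starts with the largest $q$ satisfying (6) and proceeds in *runs*. A run computes the schedule of the current $q$ and follows it until an *alarm*, defined below. It then follows the same schedule for $L$ more rounds, after which the next run starts.

A round is *recorded* if it is not part of a pause, no earlier alarm has occurred in its run, and at least $L$ rounds of the epoch follow it. For a recorded round $t$ with move $(w_t,\theta_t,w'_t)$, let $q_t=q(\theta_t)$ and $\mu_t=(1-q_t)F(w'_t)$. Define two weights and two weighted shortfalls:

$$c_{t,1}=\theta_t+F(w'_t),\qquad c_{t,2}=\Big(1-\frac{\mu_t}B\Big)F(w'_t),\qquad Y_{t,i}=c_{t,i}(q_t-a_t).$$

The first shortfall will control the regret and the second its variance.

For a grid point $\theta\ge0$, its current *block* $I$ consists of the recorded rounds with $\theta_t=\theta$ since $q(\theta)$ was last set. A block may span several runs, and its weights lie in $[0,2B]$. With $\Lambda=36\ln T$, let

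$$Z_i=\sum_{t\in I}Y_{t,i},\qquad C_i=\sum_{t\in I}c_{t,i},\qquad r_i=\sqrt{\Lambda\sum_{t\in I}Y_{t,i}^2}+\Lambda B.$$

An alarm occurs as soon as $Z_i\ge2r_i$ for some $i$. The seller then lowers $q(\theta)$ by $r_i/C_i$ for one such $i$, and opens a new block for θ. Since $2r_i\le Z_i\le C_iq(\theta)$, the estimate remains positive, and (6) is preserved. This completes the description of the algorithm.

Whatever the buyer does, the current schedule stays in force for $L$ rounds after each recorded round. Suppose the estimates are accurate, and let $\alpha_t$ now denote the acceptance probability given the entire past. Lemmas 1 and 7, together with $12\widehat H\eta+1/T+\epsilon<s$, show that every recorded round satisfies

$$d(\theta_t+s)\le\alpha_t\le d(\theta_t-s).\tag{11}$$

In particular, $a_t=q_t=1$ when $\theta_t=-s$. For other grid points, $\alpha_t$ may vary within the interval (11), which can be wide if $\mathcal D$ has atoms. The next proof uses the fact that these intervals barely overlap.

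**Proposition 2.** *Suppose the estimates are accurate. With probability at least $1-1/T$, we have $q(\theta)\ge d(\theta+s)$ for all θ throughout the phase, the number of blocks is $M=O(\eta^{-1}\log T)$, and*

$$\sum_tY_{t,i}\le3\sqrt{\Lambda M\sum_tY_{t,i}^2}+3\Lambda BM\qquad(i=1,2),\tag{12}$$

*where the sums range over all recorded rounds.*

*Proof.* *Concentration.* We use the inequality $e^{y-y^2}\le1+y$ for $|y|\le1/2$, as in Cesa-Bianchi et al. (2007). Fix $\theta\ge0$, $i$, an interval of time, and $|z|\le1/(4B)$. With sums over the recorded rounds of that interval having $\theta_t=\theta$, the inequality gives

$$\mathbb E\exp\Big(z\sum c_{t,i}(\alpha_t-a_t)-z^2\sum Y_{t,i}^2\Big)\le1.$$

Take a union bound over θ, $i$, the interval, and $z=\pm2^{-j}/(4B)$ with $0\le j\le\log_2T$. With probability at least $1-1/T$, all these choices satisfy

$$\Big|\sum c_{t,i}(\alpha_t-a_t)\Big|\le|z|\sum Y_{t,i}^2+\frac{4\ln T}{|z|}.$$

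Choosing the largest such $|z|$ with $z^2\sum Y_{t,i}^2\le4\ln T$ shows that every block satisfies

$$\Big|Z_i-\sum_{t\in I}c_{t,i}(q_t-\alpha_t)\Big|\le r_i.\tag{13}$$

*Optimism.* Initially $q(\theta)\ge d(\theta+s)$, because $\theta d(\theta+s)+\widehat U(\theta)\le m\le\widehat m+\eta$. At an alarm, (11) and (13) give $C_i\,(q(\theta)-d(\theta+s))\ge Z_i-r_i\ge r_i$. The update therefore preserves the inequality.

*Shortfall.* One round adds at most $2B$ to $Z_i$, and $r_i$ never decreases within a block. So every block ends with $Z_i\le3r_i$ for both $i$. Summing over blocks and applying the Cauchy–Schwarz inequality gives (12).

*Number of alarms.* Consider an alarm that lowers $q(\theta)$ from $x$ to $x-\delta$ and closes a block of $n$ rounds. We have

$$\delta\ge\frac1T,\qquad\delta\ge\frac{\min(x,1-x)}{\sqrt n},\qquad\delta\ge\frac{x-d(\theta-s)}4.$$

The first bound follows from $C_i\le2BT$. The second follows from $\sum Y_{t,i}^2\ge\min(x,1-x)^2C_i^2/n$. The third follows from (11), (13) and $Z_i\le3r_i$.

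By the first and third bounds, each θ has $O(\log T)$ alarms with $x>d(\theta-s)$. In total, at most $T\eta^2=1/\eta$ alarms have $n>\eta^{-2}$.

For every other alarm, $[x-\delta,x]\subseteq[d(\theta+s),d(\theta-s)]$ and $\delta\ge\eta\min(x,1-x)$. Consider the measure

$$\nu(dy)=\frac{dy}{1/T+\eta\min(y,1-y)}$$

on $[0,1]$, whose total mass is at most $2\eta^{-1}\ln T$. On $[x-\delta,x]$ the denominator is at most $3\delta$, so this interval has mass at least $1/3$. For a fixed θ, these intervals have disjoint interiors. Moreover, almost every $y$ lies in at most two of the intervals $[d(\theta+s),d(\theta-s)]$. Hence there are at most $12\eta^{-1}\ln T$ such alarms.

Since $|\Theta|=O(1/\eta)$, the bound on $M$ follows. □

**Proposition 3.** *On the event of Proposition 2, the selling phase has regret in $O(T^{2/3}\log^3T)$.*

*Proof.* For a recorded round, let $w_t^+=w^*$ if $a_t=1$ and $w_t^+=w'_t$ otherwise. Put $\xi_t=F(w'_t)(q_t-a_t)$. Since $F(w^*)=0$ and the move is tight,

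$$F(w_t^+)=\mu_t+\xi_t,\qquad F(w_t)=\rho-g(w_t,\theta_t)+\mu_t.\tag{14}$$

*Revenue.* We have $a_tp_t=\theta_ta_t+\widehat\gamma(w_t^+-w'_t)$ and $w_t-\widehat\gamma w'_t\ge\widehat U(\theta_t)-\eta$. Hence

$$a_tp_t\ge g(w_t,\theta_t)-\eta-\theta_t(q_t-a_t)+\widehat\gamma(w_t^+-w_t).$$

With $J(w)=F(w)+\widehat\gamma w$, equation (14) now gives

$$\rho-a_tp_t\le\eta+Y_{t,1}+J(w_t)-J(w_t^+).$$

The next recorded state of the run is $w_t^+$, unless a pause intervenes. A pause loses at most $\rho L\le2L$ relative to the rate ρ, while $J$ drops by $B-\widehat\gamma w^*\ge2L$. Within a run, the $J$ terms and the losses from intervening pauses therefore sum to at most $J(w^*)\le2$.

At most $2L$ rounds of a run remain unaccounted for, and there are at most $M+1$ runs. Proposition 1 applies to the value ρ of each run. The regret of the phase is thus at most

$$O(\eta T\log^2T+MB)+\sum_tY_{t,1}.\tag{15}$$

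*Variance.* The function $\varphi(x)=x-x^2/(2B)$ is nondecreasing and $1$-Lipschitz on $[0,B]$. By (6), (8) and (14), $\mu_t\le F(w_t)+2/\widehat H$. Expanding $\varphi$ at $\mu_t$ gives

$$\frac{\xi_t^2}{2B}=\varphi(\mu_t)+Y_{t,2}-\varphi(F(w_t^+))\le\frac2{\widehat H}+Y_{t,2}+\varphi(F(w_t))-\varphi(F(w_t^+)).$$

Every run starts at a zero of $F$, and every pause ends at one. So the $\varphi$ terms on the right have a nonpositive sum. Let $X=\sum_t\xi_t^2$. Using $|Y_{t,2}|\le|\xi_t|$ and (12), we obtain

$$X\le\frac{4BT}{\widehat H}+6B\sqrt{\Lambda MX}+6\Lambda MB^2.$$

Since $B/\widehat H=O(\log T)$, it follows that $X=O(T\log T+\Lambda MB^2)$.

Finally, $\sum_tY_{t,1}^2\le2T+2X$. A second use of (12) gives

$$\sum_tY_{t,1}=O\big(\sqrt{\Lambda MT\log T}+\Lambda MB\big)=O(T^{2/3}\log^3T).$$

Substituting this into (15) completes the proof. □

**Theorem 1.** *The algorithm above takes only $T$ as input and posts prices in $[0,3]$. For every distribution $\mathcal D$ on $[0,1]$, every $\gamma\in[0,1)$, and every ϵ-strategic buyer with $0\le\epsilon\le T^{-1/3}/100$,*

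$$\mathrm{OPT}(\mathcal D,\gamma,T)-\mathrm{Rev}=O\Big(T^{2/3}\log^4T+\frac{\log^2T}{1-\gamma}\Big).$$

*Proof.* The epochs that are not late contain $O(N+H\log T)$ rounds in total. There are $O(\log T)$ late epochs. In each of them, the probes cost at most $3N$, and the failure events of Lemma 4 and Proposition 2 cost at most $2$ in expectation. Outside these events, Lemma 5 or Proposition 3 bounds the regret of the selling phase. □

The $\sqrt T$ bounds of Mohri and Muñoz Medina (2015) and Haghtalab et al. (2022) concern regular distributions and a benchmark that can be smaller than OPT by $\Omega(T)$. Theorem 1 covers that gap, and its dependence on γ is additive although γ is unknown. The algorithm is also efficient: it solves $\widetilde O(T^{1/3})$ linear programs with high probability, each with $O(T^{2/3})$ variables and constraints.

## 5 Lower bounds

Lower bounds for truthful buyers do not automatically extend to $\gamma>0$. A strategic buyer's threshold depends on all of $\mathcal D$, so his responses may reveal demand at prices that were never tried. The following theorem shows that this information cannot improve the exponent. Part (a) adapts the bound of Amin et al. (2013) to uncapped prices. The proof is in the appendix.

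**Theorem 2.** *Fix $\gamma\in[0,1)$ and consider any algorithm, possibly depending on γ and $T$, facing a strategic buyer.*

*(a) For some distribution, $\mathrm{Reg}_T\ge\frac14\sum_{t=1}^T\gamma^{t-1}$.*

*(b) For some distribution, $\mathrm{Reg}_T\ge c_\gamma T^{2/3}$ whenever $T\ge T_0(\gamma)$. Here $c_\gamma>0$ and $T_0(\gamma)$ depend only on γ.*

Combining Theorem 1 with part (a) at $\gamma_0$ and part (b) at $0$ gives the minimax rate.

**Corollary 1.** *For a seller who knows only that $\gamma\le\gamma_0$, the minimax regret with respect to OPT is $\widetilde\Theta\big(T^{2/3}+\min\{T,\frac1{1-\gamma_0}\}\big)$. The hidden factors are polylogarithmic in $T$ and independent of $\gamma_0$.*

## 6 Conclusion

A seller who knows neither the buyer's value distribution nor his patience can earn asymptotically as much as a fully informed seller using the best pricing algorithm. The minimax cost of doing so is, up to logarithms, $T^{2/3}$ plus the buyer's effective horizon.

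We have not determined the exact rate when γ is known and tends to $1$ with $T$. We have also not treated the variant in which prices are capped at the top of the value range. Extending the result to several bidders is a further open problem.

## A Proof of Theorem 2

We first record a bound on the distance between two adaptive experiments. The *affinity* of two distributions is $\int\sqrt{dP\,dQ}$.

**Lemma 8.** *Let $P$ and $Q$ be two laws of the public history under the same algorithm. Let $1-e_t$ be the affinity of their conditional laws of $a_t$, given the history and $p_t$. For every $z\in(0,1)$,*

$$\mathrm{TV}(P,Q)\le P\Big(\sum_te_t>z\Big)+\sqrt{2z}.$$

*Proof.* Let $Q'$ draw $a_t$ as $Q$ does while $\sum_{j\le t}e_j\le z$, and as $P$ does afterwards. For $0\le e\le z'\le1$ we have $(1-e)(1-z'+e)\ge1-z'$. Backward induction on the rounds, with $z'$ the unused part of $z$, then shows that $P$ and $Q'$ have affinity at least $1-z$. Hence $\mathrm{TV}(P,Q')\le\sqrt{2z}$.

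The laws $Q$ and $Q'$ agree on the event $A=\{\sum_te_t\le z\}$. So every event $E$ satisfies $Q(E)\ge Q'(E\cap A)\ge P(E)-P(A^c)-\sqrt{2z}$. □

*Proof of Theorem 2(a).* Consider the constant valuations $1/2$ and $1$, for which OPT is at least $T/2$ and $T$ respectively. Let $S=\sum_t\gamma^{t-1}$, and let $X=\mathbb E\sum_t\gamma^{t-1}a_t$ for the first buyer.

By (3), the regret against the first buyer is at least $\frac12\mathbb E\sum_t(1-a_t)\ge(S-X)/2$. The second buyer can imitate the first, so his value satisfies $V_1\ge X/2$. By (3), the regret against him is at least $X/2$. One of these two bounds is at least $S/4$. □

*Proof of Theorem 2(b).* Below, $C$ denotes constants depending only on γ, and $T$ is large. For a small constant $c>0$ chosen later, set

$$\omega=cT^{-1/3},\qquad\beta=\frac{1-\gamma}4,\qquad\sigma=\frac{\beta\omega}{100},\qquad b=4^{-H}.$$

We show that the regret is at least $\sigma T$ for one of the following distributions.

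*The distributions.* Define

$$\bar d(\theta)=\begin{cases}\frac14\max(\theta,\frac12)^{\gamma-1},&b\le\theta\le1,\\[2pt] 1-(1-\bar d(b))(\theta/b)^2,&0\le\theta<b.\end{cases}$$

Then $\bar d(\theta)\le\frac14\theta^{\gamma-1}$ on $(0,1]$. Let $x(\theta)=\min\{1,(\theta-1+\sigma)_+/\sigma\}$. The base distribution has demand $d_0=\bar d\,(1-x^2)^2$ on $[0,1]$.

Choose $K=\lfloor1/(8\omega)\rfloor$ disjoint intervals $I_i=(\theta_i-\omega,\theta_i+\omega)$ in $[\frac12,\frac34]$, and set

$$d_i(\theta)=d_0(\theta)+\beta(\omega-|\theta-\theta_i|)_+.$$

Since $d_0'\le-\beta$ on these intervals, each $d_i$ is a continuous demand curve. Moreover, $0\le U_i-U_0\le\beta\omega^2$.

Let $f_i(\theta)=\theta d_i(\theta)+\gamma U_i(\theta)$. For $\theta\in(0,1]$ we have $\gamma U_0(\theta)\le\frac14(1-\theta^\gamma)$. Also $f_0(\theta)\le f_0(0)$ for $\theta<0$, and $f_0(\theta)=0$ for $\theta>1$. Hence, on all of $\mathbb R$,

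$$f_0\le\tfrac14-\tfrac18x^2,\qquad f_i\le\tfrac14+\beta\omega^2+\beta\omega\mathbb 1_{I_i}.\tag{16}$$

Let $\tau_t^i$ be the threshold under distribution $i$, viewed as a function of the public history and $p_t$. By (3), the revenue under distribution $i$ is at most $\sum_t\mathbb E_if_i(\tau_t^i)$.

*The benchmarks.* The fixed price $\bar\theta=1-\sigma$ earns $\frac14\bar\theta^\gamma\ge\frac14-\sigma$ per round. So $\mathrm{OPT}_0\ge T(\frac14-\sigma)$.

For $i\ge1$, let $u=U_i(\theta_i)-U_i(\bar\theta)$. Consider the algorithm that posts $\theta_i+\gamma u$ in the round after a sale and $\bar\theta+\gamma u$ otherwise, omitting the surcharge $\gamma u$ in round $T$. By (1) and backward induction, the buyer's values in the two cases differ by $u$, and his thresholds are exactly $\theta_i$ and $\bar\theta$.

Credit each surcharge to the following round. A round after a sale then earns $\theta_id_i(\theta_i)+\gamma u\ge\frac14\bar\theta^\gamma+\beta\omega/2$, and any other round earns $\frac14\bar\theta^\gamma$. Every round has a sale with probability at least $1/4$. Therefore

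$$\mathrm{OPT}_i\ge T\big(\tfrac14-\sigma\big)+(T-1)\beta\omega/8.\tag{17}$$

*Indistinguishability.* Suppose the regret under $d_0$ is at most $\sigma T$. Then (16) gives

$$\sum_t\mathbb E_0\,x(\tau_t^0)^2\le16\sigma T.$$

By backward induction in (1), the buyer's value under $d_i$ exceeds his value under $d_0$ by an amount in $[0,H\beta\omega^2]$ at every history. Thus $|\tau_t^i-\tau_t^0|\le\omega^2$.

Let $I_i^+$ be $I_i$ enlarged by $\omega^2$ on each side, and let $N_i$ count the rounds with $\tau_t^0\in I_i^+$. No point lies in more than two of these intervals, so we can fix $i$ with $\mathbb E_0N_i\le2T/K$.

Put $\psi_j=\arcsin\sqrt{d_j}$. The function $\sqrt{1-d_0}$ is linear on $[0,b]$, and $\sqrt{d_0}=(1-x^2)\sqrt{\bar d}$ with $\frac14\le\bar d\le\frac12$ on $[b,1]$. It follows that $\psi_0$ is Lipschitz, with $|\psi_0'|\le C(1+x/\sigma)$ almost everywhere. We also have $|\psi_i-\psi_0|\le C\omega\mathbb 1_{I_i}$. Since $x$ is $(1/\sigma)$-Lipschitz,

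$$|\psi_i(\tau_t^i)-\psi_0(\tau_t^0)|\le C\omega\big(\mathbb 1_{\tau_t^0\in I_i^+}+x(\tau_t^0)+\omega\big).$$

The affinity of the two laws of $a_t$ is the cosine of the left-hand side. In the notation of Lemma 8, we get

$$\mathbb E_0\sum_te_t\le C\omega^2\big(T/K+\sigma T+\omega^2T\big)\le Cc^3.$$

Take $z=10^{-5}$ and $c$ small enough. Markov's inequality and Lemma 8 then show that the two laws of the history are within $1/100$ in total variation. Hence $\mathbb E_iN_i\le2T/K+T/100$.

Finally, $\tau_t^i\in I_i$ implies $\tau_t^0\in I_i^+$. By (16) and (17), the regret under $d_i$ is therefore at least

$$\beta\omega\Big(\frac{T-1}8-\frac T{100}-\omega T-\frac{2T}K-\frac T{100}\Big)\ge\sigma T$$

for large $T$. Since $\sigma T=\beta c\,T^{2/3}/100$, the theorem follows. □
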